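\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tto}{\rightrightarrows}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\subjclass{49J53, 47J07, 47H04, 54H25, 15A45}

\title[A transfer principle and a Hasse principle]{A Transfer Principle and a Hasse Principle in Regularity Theory: Finite Systems of Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The basic theorems on metric regularity of sums, compositions, and coincidence problems have a common form: finitely many closed relations obey regularity or Lipschitz estimates with given constants, and an error bound for the whole system is inferred. We determine, in three settings, which statements of this form are true. First, if each assumption prescribes the change of one variable, then an error bound holds in all complete metric spaces if and only if it holds for complex linear equations. The best constants are determined by a finite system of inequalities, and an Ioffe-type criterion always yields them. Second, if several variables can be prescribed at once, then the transfer from complex linear equations remains true in complete length spaces, for bounds with finite constants, but fails in linear metric spaces. Third, for assumptions expressed in weighted maximum metrics, we prove a Hasse principle. An error bound with some finite constant holds in all complete abelian groups with translation-invariant metrics if and only if the corresponding linear equations are solvable over $\mathbb{C}$ with every absolute value $|\cdot|^{1/q}$, $1\le q<\infty$, and over one non-Archimedean field. None of these fields can be omitted.
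\end{abstract}

\keywords{metric regularity, perturbation stability, Ioffe criterion, error bound, translation-invariant metric, valued field}

\maketitle

\section{Introduction}

Milyutin's form of the Lyusternik--Graves theorem \cite{DMO} says that a mapping which is regular with a constant $\kappa$ stays regular, with the constant $\kappa/(1-\kappa\ell)$, after adding a perturbation with a Lipschitz constant $\ell<1/\kappa$. It has many relatives, see \cite{DR,Ioffe}. R.~Cibulka and T.~Roubal \cite{CR} proved a number of them by a single method, the general criterion of Ioffe, with the distance to the graph as a preferred merit function. They also recorded their impression that a proof based on slopes can always be replaced by a direct use of such a criterion.

This leads to two questions about \emph{all} theorems of this kind. Which of them are true, and with which constants? Does one method prove every true one? We consider an arbitrary finite system of relations, each satisfying finitely many regularity or Lipschitz estimates, and ask for an estimate of the distance to the solution set. The answer depends on the setting:
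\begin{itemize}
\item[(M)] the spaces are metric spaces, and each assumption prescribes the change of one variable;
\item[(L)] the spaces are length spaces, and several variables may be prescribed at once;
\item[(T)] the metrics are translation-invariant, several variables may be prescribed at once, and products carry weighted maximum metrics.
\end{itemize}
In all three cases we assume closedness and completeness as in Definition~\ref{defModel}. Let us describe the results together with the earlier work closest to them.

\smallskip
\paragraph*{\bf (A) Individual rules.}
Set-valued sums \cite{NTT,CFK,CR}, compositions \cite{DS}, and coincidence points \cite{A07} have been treated by iterations, by Ekeland's principle, by slopes, or by the general criterion. For larger systems, there are sufficient conditions of A.I.~Perov \cite{Perov} and E.S.~Zhukovskiy \cite{Zh}. There one decides in advance how the equations are to be solved for the unknowns and requires the resulting matrix of constants to have spectral radius less than one. Sharpness has been studied for particular rules, for example, for Milyutin's estimate with a fixed mapping between Asplund spaces \cite{GK}, and for structured linear perturbations in finite dimensions \cite{Lewis}. We are not aware of an earlier description of all valid rules.

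\smallskip
\paragraph*{\bf (B) Transfer from linear equations.}
In the setting (M), Theorem~\ref{thmTransfer} gives the exact worst-case distance to the solution set, and shows that complex linear equations already produce this worst case. The upper estimate always follows from a general criterion applied to a weighted sum of distances. So, in this setting, no argument with slopes or coderivatives can give a further rule or a better constant, even if one only asks for validity in Hilbert spaces. This turns the impression from \cite{CR} into a theorem. The linear prototype is due to P.~Camion and A.J.~Hoffman \cite{CH}: all complex square matrices with prescribed moduli of entries are non-singular exactly when a permutation and a scaling make them strictly diagonally dominant. The idea of closing polygons in the complex plane comes from there.

\smallskip
\paragraph*{\bf (C) Infinitesimal arguments.}
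In the setting (L), the same formula holds whenever it is everywhere finite (Theorem~\ref{thmLength}). The proof uses short steps, as in the slope method \cite{AC}. Now the length structure is indispensable: some rules hold in all Banach spaces and fail in a linear metric space (Example~\ref{exPlaces}).

\smallskip
\paragraph*{\bf (D) A Hasse principle.}
Theorem~\ref{thmHasse} finds all the obstructions in the setting (T). They are again linear equations, but one has to use every absolute value $|\cdot|^{1/q}$ on $\mathbb{C}$ together with a non-Archimedean one; hence the name. The theorem decides whether an error bound exists and does not give its best constant. It yields perturbation results beyond the threshold $\kappa\ell<1$, see Corollary~\ref{corBeyond}. The merit function is built from polynomials with non-negative coefficients by means of P\'olya's theorem \cite[Theorem~56]{HLP}. The algebraic step is a one-variable relative of a theorem of M.~Einsiedler, R.~Mouat, and S.~Tuncel \cite{EMT}. That the whole scale of $\ell_q$-norms should govern the problem was suggested by results on asymptotic packing and catalytic majorization \cite{Kup,AN}.

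\medskip

Section~\ref{scCriterion} makes the notion of a rule precise and provides a criterion and the linear examples. Section~\ref{scPS} treats the settings (M), (L), and (T) in turn. The limits of the results and some open questions are collected in Section~\ref{scCR}.

\medskip

\paragraph{\bf Notation and terminology.}
Every metric is denoted by $d$. We put $\inf\emptyset:=\infty$ and, unlike \cite{CR}, $0\cdot\infty:=0$. A mapping $F:X\tto Y$ is \emph{regular with a constant} $\kappa>0$ if $\dist(x,F^{-1}(y))\le\kappa\dist(y,F(x))$ for all $x\in X$ and $y\in Y$. It is \emph{Lipschitz with a constant} $\ell\ge0$ if $\dist(y,F(x'))\le\ell\,d(x,x')$ whenever $y\in F(x)$ and $x'\in X$. A \emph{length space} is a metric space in which the distance of two points is the infimum of the lengths of the curves joining them.

Inequalities, maxima, and products $ac$ of vectors with finitely many real coordinates are understood coordinatewise, and $\supp a$ is the set of indices of the non-zero coordinates of $a$. We write $\|a\|_q:=(\sum_k|a_k|^q)^{1/q}$ for $0<q<\infty$, and $\|a\|:=\|a\|_\infty:=\max_k|a_k|$. A \emph{Laurent polynomial} is a finite linear combination of the powers $T^n$, $n\in\mathbb{Z}$.

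\section{Schemes and a General Criterion}\label{scCriterion}

\subsection{Systems of relations}
A scheme records the assumptions of a theorem, and a model is a system satisfying them.

\begin{definition}\label{defScheme}
A \emph{scheme} consists of non-empty finite sets $V$ (variables) and $E$ (relations), non-empty sets $V_e\subset V$ for $e\in E$, weights $w_v\in[0,\infty]$ for $v\in V$, and a finite list of hypotheses. A variable $v$ is a \emph{parameter} if $w_v=\infty$, and an \emph{unknown} otherwise. A \emph{hypothesis} is a triple $(e,\tau,\Gamma)$, where $e\in E$, $0\neq\tau\in\R_+^{V_e}$, and $\Gamma\subset\R_+^{V_e}$ is a non-empty compact set whose elements vanish on $\supp\tau$. It is called
\begin{itemize}
\item[$(a)$] \emph{simple} if $\tau$ is a unit coordinate vector;
\item[$(b)$] a \emph{box hypothesis} if $\Gamma$ has only one element $a$; we then write it as $\tau\to a$.
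\end{itemize}
\end{definition}

\begin{definition}\label{defModel}
A \emph{model} of a scheme consists of non-empty metric spaces $X_v$, $v\in V$, and non-empty sets $R_e\subset\prod_{v\in V_e}X_v$, $e\in E$, with the following property for each hypothesis $(e,\tau,\Gamma)$. Whenever $z\in R_e$, $s>0$, and points $u_v\in X_v$ satisfy $d(u_v,z_v)<s\tau_v$ for all $v\in\supp\tau$, there are $\hat z\in R_e$ and $a\in\Gamma$ such that
\[
\hat z_v=u_v\quad\text{for } v\in\supp\tau,\qquad d(\hat z_v,z_v)\le sa_v\quad\text{for } v\in V_e\setminus\supp\tau .
\]
The model is \emph{complete} if all the sets $R_e$ are closed and, for each unknown $v$, either $X_v$ is complete or $v\in V_e$ for some $e$ such that $R_e$ is complete.
\end{definition}

No completeness is required of the parameter spaces. Given a model and points $x$, $x'\in\prod_{v\in V}X_v$, let $x_e:=(x_v)_{v\in V_e}$ and $d_w(x,x'):=\sum_v w_v\,d(x_v,x'_v)$. The \emph{solution set} and the distance to it are
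\[
S:=\{x:\ x_e\in R_e\text{ for each }e\in E\},\qquad \dist_w(x,S):=\inf_{x'\in S}d_w(x,x').
\]
Thus $\dist_w(x,S)$ is finite exactly when there is a solution with the same parameters as $x$.

Put $K:=\{(e,v):\ e\in E,\ v\in V_e\}$. A \emph{state} is a pair $\omega=(x,z)$, where $x\in\prod_vX_v$ and $z=(z_k)_{k\in K}$ is such that $z_e:=(z_{e,v})_{v\in V_e}\in R_e$ for each $e$. Its \emph{gap} is the vector $t(\omega)\in\R_+^K$ given by
\[
t_k(\omega):=d(z_k,x_v)\quad\text{for }k=(e,v)\in K .
\]
If $t(\omega)=0$, then $x\in S$. By an \emph{error bound} we mean an estimate of $\dist_w(x,S)$ in terms of $t(\omega)$.

\begin{remark}\rm
Let $\kappa$, $\ell>0$. A mapping $F:X\tto Y$ is regular with the constant $\kappa$ if and only if $\gph F$ satisfies $(0,1)\to(\kappa,0)$. It is Lipschitz with the constant $\ell$ if and only if $\gph F$ satisfies $(1,0)\to(0,\ell)$; for closed graphs this is true also when $\ell=0$. A zero coordinate of $a$ outside $\supp\tau$ keeps the corresponding variable fixed, so partial regularity is covered as well. A general $\Gamma$ allows us to measure the change of the dependent variables by any monotone norm. A Lipschitz estimate in terms of a weighted \emph{sum} of distances of several arguments gives one simple hypothesis for each argument. A weighted \emph{maximum} gives a hypothesis which is not simple.
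\end{remark}

\begin{example}\label{exSum}\rm
Let $Y$ be a linear space with a translation-invariant metric, let $F:X\tto Y$ be regular with the constant $\kappa$, and let $G:X\tto Y$ be Lipschitz with the constant $\ell$. The inclusion $y\in F(x)+G(x)$ is described by
\[
R_1:=\{(x,u,y):\ y-u\in F(x)\},\qquad R_2:=\{(x,u):\ u\in G(x)\},
\]
with the weights $w_x:=1$, $w_u:=0$, and $w_y:=\infty$. The set $R_1$ satisfies $(0,1,0)\to(\kappa,0,0)$ and $(0,0,1)\to(\kappa,0,0)$, and $R_2$ satisfies $(1,0)\to(0,\ell)$. The model is complete, for example, if $\gph F$ is closed and $\gph G$ is complete.

Given a solution $(x,u,y)$ and a $y'\in Y$, consider the state formed by the point $(x,u,y')$ and by $z_1:=(x,u,y)$, $z_2:=(x,u)$. Its gap vanishes except for the coordinate $d(y,y')$. An error bound for such states is an estimate of $\dist(x,(F+G)^{-1}(y'))$ in terms of $d(y,y')$, that is, a regularity statement for $F+G$. Similarly, a composition is described by two graphs sharing one variable, and a coincidence problem by two graphs sharing both variables.
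\end{example}

\subsection{Moves and the criterion}
We attach to a scheme a finite set $M$ of \emph{moves}. Each $m\in M$ has a vector $\tau_m\in\R_+^K$, a compact set $\Gamma_m\subset\R_+^K$, and a price $\pi_m\ge0$. It can be applied to any state at any \emph{scale} $s>0$. Denote by $\mathbf{1}_k$, $k\in K$, the unit coordinate vectors.
\begin{itemize}
\item Each hypothesis $(e,\tau,\Gamma)$ is a move. Here $\tau_m$ and $\Gamma_m$ are $\tau$ and $\Gamma$, placed on the coordinates $(e,v)$ and extended by zero, and $\pi_m:=0$. The move replaces $z_e$ by a point $\hat z$ from Definition~\ref{defModel}.
\item For each $(e,v)\in K$ such that $v$ is an unknown, there is a move called a \emph{shift}. Here $\tau_m:=\mathbf{1}_{e,v}$, the only element of $\Gamma_m$ is the sum of the vectors $\mathbf{1}_{e',v}$ over $(e',v)\in K$ with $e'\ne e$, and $\pi_m:=w_v$. The move replaces $x_v$ by any point at a distance less than $s$.
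\end{itemize}
Call $z_k$ and $x_v$ the \emph{ends} of $k=(e,v)$. Both kinds of moves act in the same way:
\begin{itemize}
\item[$(*)$] For each $k\in\supp\tau_m$, one end of $k$, determined by $m$, goes to a point of our choice at a distance less than $s\tau_{m,k}$, and the other end stays. There is an $a\in\Gamma_m$ such that, for each remaining $k$, at most one end is displaced, and by at most $sa_k$. The new point $\hat x$ satisfies $d_w(x,\hat x)\le s\pi_m$.
\end{itemize}
Put $\sigma_m(c):=\max_{a\in\Gamma_m}\langle a,c\rangle$. This function is continuous, positively homogeneous, and non-decreasing. Define
\begin{equation}\label{eqC}
C:=\big\{c\in\R_+^K:\ \langle\tau_m,c\rangle\le\pi_m+\sigma_m(c)\text{ for each }m\in M\big\}
\end{equation}
and
\[
\Theta(t):=\sup_{c\in C}\,\langle c,t\rangle\in[0,\infty]\quad\text{for }t\in\R_+^K .
\]

The only existence principle we need is a uniform version of the general criterion, cf.\ \cite[Section~2]{CR} and \cite{Ioffe}. Because of the uniformity, it is enough to iterate.

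\begin{proposition}\label{propCriterion}
Consider a complete model, a set $\Sigma$ of its states, a function $\varphi:\Sigma\to[0,\infty)$, and constants $\eta>0$ and $L>0$. Assume that from each $\omega=(x,z)\in\Sigma$ with $t(\omega)\neq0$ one can reach, by finitely many moves whose scales sum up to at most $L\|t(\omega)\|$, a state $\hat\omega=(\hat x,\hat z)\in\Sigma$ such that
\begin{equation}\label{eqBetter}
\varphi(\hat\omega)+d_w(x,\hat x)\le\varphi(\omega)-\eta\|t(\omega)\| .
\end{equation}
Then $\dist_w(x,S)\le\varphi(\omega)$ for each $\omega=(x,z)\in\Sigma$.
\end{proposition}

\begin{proof}
Starting from $\omega^0:=\omega$, use the assumption repeatedly to get states $\omega^n=(x^n,z^n)$; if the gap vanishes, keep the state constant from then on. Summing \eqref{eqBetter}, we get $d_w(x,x^n)\le\varphi(\omega)$ for each $n$, and $\sum_n\|t(\omega^n)\|\le\varphi(\omega)/\eta$. So the scales of all the moves sum up to at most $L\varphi(\omega)/\eta$. A move displaces each coordinate by at most a fixed multiple of its scale. Hence all the sequences $(x_v^n)$ and $(z_k^n)$ are Cauchy.

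If $v$ is a parameter, then $(x_v^n)$ is constant. If $X_v$ is complete, then it converges. Otherwise $v\in V_e$ with $R_e$ complete; then $(z_e^n)$ converges, and so does $(x_v^n)$ because $t(\omega^n)\to0$. Thus $(x^n)$ has a limit $x^\infty$, and $z_e^n\to x_e^\infty$ for each $e$. The sets $R_e$ are closed, so $x^\infty\in S$. Finally, $d_w(x,x^\infty)\le\varphi(\omega)$.
\end{proof}

\subsection{Linear models}
For $1\le q<\infty$, let $\K_q$ be the field $\mathbb{C}$ with the absolute value $|\lambda|_q:=|\lambda|^{1/q}$. Let $\K_\infty$ be the field of Hahn series $\sum_r\lambda_rT^r$ with complex coefficients and a well-ordered support in $\R$. The absolute value $|\cdot|_\infty$ of a non-zero series is $\exp(-r_0)$, where $r_0$ is the least element of its support. We only need that this absolute value is complete and ultrametric, attains every non-negative value, and satisfies $|2|_\infty=1$. Each $\K_q$ carries the complete translation-invariant metric $|\lambda-\mu|_q$.

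A model is \emph{linear over} $\K_q$ if $X_v=\K_q$ for each $v$ and
\begin{equation}\label{eqLinear}
R_e=\Big\{z\in\K_q^{V_e}:\ \sum_{v\in V_e}\lambda_{e,v}z_v=\beta_e\Big\}\quad\text{for each }e\in E,
\end{equation}
with some $\lambda_k$, $\beta_e\in\K_q$. Such a model is complete. For $q=1$ we speak of a \emph{complex linear model}.

\begin{proposition}\label{propLinear}
Let $q\in[1,\infty]$.
\begin{itemize}
\item[$(i)$] Let the sets \eqref{eqLinear} be non-empty and put $c_k:=|\lambda_k|_q$, $k\in K$. If $\|\tau_mc\|_q\le\max_{a\in\Gamma_m}\|ac\|_q$ for each hypothesis $m$, then these sets form a model.
\item[$(ii)$] If numbers $c_1,\dots,c_n\ge0$ satisfy $c_i\le\|(c_j)_{j\ne i}\|_q$ for each $i$, then there are $\lambda_i\in\K_q$ with $|\lambda_i|_q=c_i$ and $\sum_i\lambda_i=0$.
\item[$(iii)$] If numbers $b,c_1,\dots,c_n\ge0$ satisfy $c_i\le b+\sum_{j\ne i}c_j$ for each $i$, then there are $\lambda_i\in\mathbb{C}$ with $|\lambda_i|=c_i$ and $|\sum_i\lambda_i|\le b$.
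\end{itemize}
\end{proposition}

\begin{proof}
(i) In $\K_q$, the sum of the closed balls centered at $0$ with radii $r_1,\dots,r_n$ is the closed ball with the radius $\|(r_1,\dots,r_n)\|_q$. Indeed, for finite $q$ these balls are discs with the Euclidean radii $r_i^q$, and for $q=\infty$ they are nested subgroups. Given a hypothesis $m$, pick $a\in\Gamma_m$ with $\|\tau_mc\|_q\le\|ac\|_q$. A prescribed change at a scale $s$ alters the left-hand side of the equation by an element of absolute value at most $s\|ac\|_q$. This element can be written as $\sum_k\lambda_kh_k$ with $|h_k|_q\le sa_k$. Subtracting $h_k$ from the remaining coordinates restores the equation.

(ii) For finite $q$, none of the numbers $c_i^q$ exceeds the sum of the others. So they are the lengths of the sides of a closed, possibly degenerate, polygon in $\mathbb{C}$. Let $q=\infty$ and let $\max_ic_i>0$. The maximum is attained at least twice, say by $c_1$ and $c_2$. Choose any $\lambda,\lambda_3,\dots,\lambda_n$ with the absolute values $c_1,c_3,\dots,c_n$, and put $\mu:=\sum_{i\ge3}\lambda_i$. Both $|\mu+\lambda|_\infty$ and $|\mu-\lambda|_\infty$ are at most $c_1$, and one of them equals $c_1$ because $|2\lambda|_\infty=c_1$. Take $\lambda_1:=\pm\lambda$ accordingly, and $\lambda_2:=-\mu-\lambda_1$.

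(iii) Either (ii) applies with $q=1$, or one $c_i$ exceeds the sum of the others. In the latter case, put $\lambda_i:=c_i$ and $\lambda_j:=-c_j$ for $j\ne i$.
\end{proof}

\begin{corollary}\label{corLower}
For each scheme, each $c\in C$, and each $t\in\R_+^K$, there are a complex linear model and a state $(x,z)$ with the gap $t$ such that $\dist_w(x,S)\ge\langle c,t\rangle$.
\end{corollary}

\begin{proof}
For an unknown $v$, the inequalities in \eqref{eqC} for the shifts and Proposition~\ref{propLinear}(iii) give $\lambda_{e,v}\in\mathbb{C}$ with $|\lambda_{e,v}|=c_{e,v}$ and $|\sum_e\lambda_{e,v}|\le w_v$. For a parameter $v$, put $\lambda_{e,v}:=c_{e,v}$. Let $z_k:=t_kc_k/\lambda_k$ if $c_k>0$, and $z_k:=t_k$ otherwise. Let $\beta_e:=\sum_vc_{e,v}t_{e,v}$ and $x:=0$. Then $z_e$ lies in the set \eqref{eqLinear}, these sets form a model by Proposition~\ref{propLinear}(i), and $(x,z)$ has the gap $t$. If $x'\in S$ and $d_w(0,x')<\infty$, then the parameters of $x'$ vanish. Adding up all the equations, we get
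\[
\langle c,t\rangle=\sum_v\Big(\sum_e\lambda_{e,v}\Big)x'_v\le\sum_vw_v|x'_v|=d_w(0,x').\qedhere
\]
\end{proof}

\section{Perturbation Stability}\label{scPS}

\subsection{Metric spaces}
We start with the transfer principle in the setting (M). Put $\bar c_k:=\sup\{c_k:\ c\in C\}\in[0,\infty]$ for $k\in K$.

\begin{theorem}\label{thmTransfer}
Consider a scheme whose hypotheses are all simple. Then each state $\omega=(x,z)$ of each complete model satisfies
\begin{equation}\label{eqMain}
\dist_w(x,S)\le\Theta(t(\omega)),
\end{equation}
and $\Theta(t)=\sum_k\bar c_kt_k$. For each $t\in\R_+^K$, the supremum of $\dist_w(x,S)$ over the states with the gap $t$ equals $\Theta(t)$, whether it is taken over all complete models or only over the complex linear ones.
\end{theorem}

\begin{proof}
Write $\tau_m=\mathbf{1}_{k(m)}$. The inequalities in \eqref{eqC} read $c_{k(m)}\le\pi_m+\sigma_m(c)$. Their right-hand sides are non-decreasing, so the maximum of two solutions is a solution. This gives the formula for $\Theta$. In view of Corollary~\ref{corLower}, it remains to prove \eqref{eqMain}.

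Let $C_0\subset C$ be the cone obtained from \eqref{eqC} by setting all the prices to zero. It is also closed under maxima, so there is an $r\in C_0$ whose support $U$ contains the support of each element of $C_0$. If $t_k>0$ for some $k\in U$, then $\Theta(t)=\infty$. Therefore we only need to consider the set $\Sigma$ of the states whose gap vanishes on $U$.

Call a move $m$ \emph{admissible} if $k(m)\notin U$ and $\sigma_m(r)=0$. In this case all the elements of $\Gamma_m$ vanish on $U$, so $m$ maps $\Sigma$ into itself. For $\varepsilon\ge0$, let $A_\varepsilon$ be the set of all $c\in\R_+^K$ which vanish on $U$ and satisfy
\begin{equation}\label{eqAdm}
c_{k(m)}\le\varepsilon+\pi_m+\sigma_m(c)\quad\text{for each admissible }m .
\end{equation}
We claim that
\begin{equation}\label{eqLift}
c\in A_0\quad\Longrightarrow\quad c+nr\in C\ \text{ for all large }n .
\end{equation}
Indeed, if $k(m)\in U$, then $(c+nr)_{k(m)}=nr_{k(m)}\le\sigma_m(c+nr)$. If $m$ is admissible, then the required inequality follows from \eqref{eqAdm}. For each remaining $m$, its left-hand side does not depend on $n$, while $\sigma_m(c+nr)\ge n\sigma_m(r)\to\infty$.

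The same argument with zero prices applies to a vector $c\ge0$ which vanishes on $U$ and satisfies $c_{k(m)}\le\sigma_m(c)$ for all admissible $m$. It gives $c+nr\in C_0$, and so $c=0$ by the choice of $U$. Hence each $A_\varepsilon$ is bounded, because normalizing an unbounded sequence in it would produce a non-zero vector of this kind.

The set $A_\varepsilon$ is thus compact, contains $0$, and is closed under maxima. So it has a greatest element $c^\varepsilon$. As $\varepsilon\downarrow0$, these vectors decrease to some $c^*\in A_0$. By \eqref{eqLift},
\begin{equation}\label{eqLimit}
\lim_{\varepsilon\downarrow0}\,\langle c^\varepsilon,t\rangle=\langle c^*,t\rangle\le\Theta(t)\quad\text{whenever }t\ge0\text{ vanishes on }U .
\end{equation}

Fix $\varepsilon>0$. For each $k\notin U$, there is an admissible $m$ with $k(m)=k$ and
\begin{equation}\label{eqTight}
c_k^\varepsilon=\varepsilon+\pi_m+\sigma_m(c^\varepsilon);
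\end{equation}
otherwise we could increase $c_k^\varepsilon$ a little and stay in $A_\varepsilon$. We verify the assumptions of Proposition~\ref{propCriterion} for $\varphi(\omega):=\langle c^\varepsilon,t(\omega)\rangle$. Let $\omega\in\Sigma$ have a gap $t\neq0$. Pick $k$ with $t_k=\|t\|$, and $m$ as in \eqref{eqTight}. Apply $m$ at a scale $s\in(t_k,2t_k)$ so that the two ends of $k$ coincide afterwards. If $s$ is close enough to $t_k$, then $(*)$ and \eqref{eqTight} give
\[
\varphi(\hat\omega)+d_w(x,\hat x)\le\varphi(\omega)-c_k^\varepsilon t_k+s(c_k^\varepsilon-\varepsilon)\le\varphi(\omega)-\tfrac{\varepsilon}{2}\|t\| .
\]
Hence $\dist_w(x,S)\le\langle c^\varepsilon,t(\omega)\rangle$ on $\Sigma$, and \eqref{eqLimit} finishes the proof.
\end{proof}

Taking the infimum over $z$, we see that \eqref{eqMain} estimates $\dist_w(x,S)$ by the sum of the distances from $x_e$ to $R_e$, measured in the sum metrics with the weights $\bar c_{e,v}$. So the distance to the graph suffices for every scheme in the setting (M). The next statement gives the best regularity constant.

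\begin{corollary}\label{corBest}
Consider a scheme with simple hypotheses and a parameter $p$, and put $\bar\kappa:=\sum_{e:\,p\in V_e}\bar c_{e,p}$. In each complete model, if $\bar x\in S$ and $x$ differs from $\bar x$ only in the coordinate $p$, then $\dist_w(x,S)\le\bar\kappa\,d(x_p,\bar x_p)$. No smaller constant works for all complex linear models.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thmTransfer} to the state with $z_e:=\bar x_e$. Conversely, use the construction in Corollary~\ref{corLower} with $t_{e,p}:=1$ and all other coordinates of $t$ equal to zero. It gives $z_e=\bar x_e$ for each $e$, where $\bar x_p=1$ and $\bar x_v=0$ for $v\ne p$. So $\bar x\in S$, and $\dist_w(0,S)\ge\sum_ec_{e,p}$.
\end{proof}

If the hypotheses are also box hypotheses, then $C$ is a polyhedron. In this case, one linear program decides whether the rule is true and computes its best constant. In Example~\ref{exSum}, the set $C$ is given by
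\[
c_{1,y}\le\kappa c_{1,x},\quad c_{1,u}\le\kappa c_{1,x},\quad c_{2,x}\le\ell c_{2,u},\quad c_{1,u}=c_{2,u},\quad|c_{1,x}-c_{2,x}|\le1 .
\]
So $\bar\kappa=\kappa/(1-\kappa\ell)$ if $\kappa\ell<1$, and $\bar\kappa=\infty$ otherwise, cf.\ \cite[Corollary~3.2]{CR}. Local statements need no new argument.

\begin{corollary}\label{corLocal}
Consider a scheme with simple hypotheses, metric spaces $X_v$, sets $R_e$, and a point $\bar x\in S$. Assume that the hypotheses hold for $z\in R_e$ near $\bar x_e$ and for small $s$, and that the closedness and completeness in Definition~\ref{defModel} hold for the intersections with some closed balls centered at $\bar x_e$ and $\bar x_v$. Then, for each $\delta>0$,
\[
\dist_w(x,S)\le\Theta(t(\omega))+\delta\|t(\omega)\|
\]
for all states $\omega=(x,z)$ with $x$ close enough to $\bar x$ and each $z_e$ close enough to $\bar x_e$.
\end{corollary}

\begin{proof}
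In the proof of Theorem~\ref{thmTransfer}, fix $\varepsilon>0$ with $\|c^\varepsilon-c^*\|_1\le\delta$. The scales used in the proof of Proposition~\ref{propCriterion} sum up to at most $4\langle c^\varepsilon,t(\omega)\rangle/\varepsilon$. By induction, all the moves take place where the assumptions hold, provided that the initial state is close enough to the reference one.
\end{proof}

In Example~\ref{exSum}, starting from the reference solution gives the semiregularity of $F+G$, cf.\ \cite{CFK}. Sum-stability says that each nearby point of $\gph(F+G)$ comes from a nearby solution, and then we get regularity around the reference point, cf.\ \cite[Corollary~3.7]{CR}.

Next, we obtain a Lyusternik--Graves theorem for rectangular matrices of set-valued mappings. No entry has to be singled out as the principal part.

\begin{corollary}\label{corMatrix}
Let $X_1,\dots,X_n$ be complete metric spaces, and let $Y_1,\dots,Y_l$ be linear spaces with complete translation-invariant metrics. Consider $\alpha_{ij}\in[0,\infty)$, $\beta_{ij}\in[\alpha_{ij},\infty]$, and mappings $F_{ij}:X_j\tto Y_i$ with non-empty closed graphs. Let $F_{ij}$ be regular with the constant $1/\alpha_{ij}$ if $\alpha_{ij}>0$, and Lipschitz with the constant $\beta_{ij}$ if $\beta_{ij}<\infty$. Assume that each complex matrix $(a_{ij})$ with $\alpha_{ij}\le|a_{ij}|\le\beta_{ij}$ is regular with the constant $\kappa$ with respect to the $\ell_1$-norms. Then the mapping
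\[
(x_1,\dots,x_n)\longmapsto\prod_{i=1}^l\big(F_{i1}(x_1)+\dots+F_{in}(x_n)\big)
\]
is regular with the constant $\kappa$ with respect to the sum metrics.
\end{corollary}

\begin{proof}
Take unknowns $x_j$ of weight $1$, unknowns $u_{ij}\in Y_i$ of weight $0$, and parameters $y_i$. The relations are $u_{ij}\in F_{ij}(x_j)$ and $\sum_ju_{ij}=y_i$. In the latter, a change of any variable can be compensated by a change of the same size of any other variable. We list all these simple hypotheses, along with those on $F_{ij}$.

Let $c\in C$. The coordinates of $c$ belonging to the $i$-th sum have a common value $\mu_i$. By Theorem~\ref{thmTransfer}, it suffices to show that $\mu_i\le\kappa$. The shifts of $u_{ij}$ and the hypotheses on $F_{ij}$ show that the coordinate $c_{ij}$, belonging to $\gph F_{ij}$ and $x_j$, satisfies $c_{ij}\ge\alpha_{ij}\mu_i$, and also $c_{ij}\le\beta_{ij}\mu_i$ if $\beta_{ij}<\infty$. Proposition~\ref{propLinear}(iii) gives $\lambda_{ij}\in\mathbb{C}$ with $|\lambda_{ij}|=c_{ij}$ and $|\sum_i\lambda_{ij}|\le1$.

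Replace each vanishing $\mu_i$ by a small $\delta>0$. Put $a_{ij}:=\lambda_{ij}/\mu_i$ if $\lambda_{ij}\ne0$, and $a_{ij}:=\alpha_{ij}$ otherwise. Then $\alpha_{ij}\le|a_{ij}|\le\beta_{ij}$ and $|\sum_i\mu_ia_{ij}|\le1+O(\delta)$. Given $i_0$, this matrix maps some $\zeta\in\mathbb{C}^n$ with $\sum_j|\zeta_j|\le\kappa$ to the $i_0$-th unit vector. Hence $\mu_{i_0}=\sum_j(\sum_i\mu_ia_{ij})\zeta_j\le\kappa(1+O(\delta))$. Let $\delta\downarrow0$.
\end{proof}

\begin{example}\rm
The assumption on the matrices is necessary, since they are themselves mappings of the considered kind. Real matrices do not suffice. Let
\[
(\alpha_{ij})=(\beta_{ij})=\begin{pmatrix}1&1&0\\1&0&1\\1&1&1\end{pmatrix}.
\]
The determinant of $(a_{ij})$ is a sum of three terms of modulus one, each containing a different entry of the last row. It is odd for every real matrix, and it vanishes when these terms are the three cube roots of unity.
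\end{example}

\subsection{Length spaces}
Now we allow arbitrary hypotheses. If $C$ is unbounded, then Corollary~\ref{corLower} shows that no finite bound is available for the gaps whose coordinates are all positive. Otherwise the transfer principle holds in length spaces, in particular, in Banach spaces.

\begin{theorem}\label{thmLength}
Consider a scheme such that $C$ is bounded. Then \eqref{eqMain} holds for each state of each complete model in which all $X_v$ are length spaces. For each gap, equality occurs in some complex linear model.
\end{theorem}

\begin{proof}
As $C$ is compact, the last statement follows from the first one and Corollary~\ref{corLower}. Fix $\varepsilon>0$. The norm $N_0(t):=\Theta((|t_k|)_k)+\varepsilon\|t\|$ on $\R^K$ is invariant under changes of signs of the coordinates. Let $N$ be the norm whose dual norm is $N_0^*+\delta\|\cdot\|_2$, with a small $\delta>0$. It has the same invariance, so it is non-decreasing on $\R_+^K$. It is differentiable away from the origin because its dual norm is strictly convex. If $\delta$ is small enough, then
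\[
\Theta(t)<N(t)\le\Theta(t)+\varepsilon\|t\|\quad\text{for each non-zero }t\in\R_+^K .
\]

Given such a $t$, the vector $c:=\nabla N(t)$ is non-negative and $\langle c,t\rangle=N(t)>\Theta(t)$. So $c\notin C$, that is, $\langle\tau_m,c\rangle>\pi_m+\sigma_m(c)$ for some $m$. Since $\Gamma_m$ is bounded, for a small $s>0$ we have
\[
\max_{a\in\Gamma_m}N(t-s\tau_m+sa)+s\pi_m<N(t).
\]
This persists, with the same $m$ and $s$, in a neighborhood of $t$. By homogeneity and the compactness of $\{t\ge0:\|t\|=1\}$, there are $\eta$, $L>0$ such that each non-zero $t\ge0$ admits $m\in M$ and $s\in(0,L\|t\|]$ with
\begin{equation}\label{eqStep}
\max_{a\in\Gamma_m}N(t-s\tau_m+sa)+s\pi_m\le N(t)-2\eta\|t\| .
\end{equation}

Let a state have a gap $t\ne0$. Apply the move from \eqref{eqStep} at the scale $s$. For $k\in\supp\tau_m$, send the movable end of $k$ towards the other end along an almost shortest curve. Given any $\theta>0$, we can do this so that the new gap satisfies $\hat t_k\le\max\{t_k-s\tau_{m,k},0\}+\theta$. By $(*)$, there is an $a\in\Gamma_m$ such that $\hat t_k\le|t_k-s\tau_{m,k}+sa_k|+\theta$ for all $k\in K$. For $\theta$ small, \eqref{eqStep} implies \eqref{eqBetter} with $\varphi(\omega):=N(t(\omega))$. Apply Proposition~\ref{propCriterion} and let $\varepsilon\downarrow0$.
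\end{proof}

\subsection{Translation-invariant metrics}
In a space with a translation-invariant metric, a long step need not split into short ones. However, two consecutive steps can be made in either order, and this is all we shall use.

\begin{definition}
Given a metric space $X$ and $r>0$, let $D_r:=\{(x,u)\in X\times X:\ d(x,u)<r\}$. The space is \emph{permutable} if $D_r\circ D_s=D_s\circ D_r$ for all $r$, $s>0$.
\end{definition}

An abelian group with a translation-invariant metric is permutable, because the middle point $u$ of a chain $x,u,y$ can be replaced by $x+y-u$. Length spaces and ultrametric spaces are permutable too, since $D_r\circ D_s$ equals $D_{r+s}$ in the former and $D_{\max\{r,s\}}$ in the latter.

We first prove the algebraic part of the Hasse principle, cf.\ \cite{EMT}, using two classical facts. Gordan's alternative says that, for a matrix $A$, either all the coordinates of $A\xi$ are positive for some $\xi$, or $A^\top\gamma=0$ for some non-zero $\gamma\ge0$. It follows from the Fourier--Motzkin elimination, and so it holds over every ordered field. P\'olya's theorem \cite[Theorem~56]{HLP}, for forms in two variables, says that if a real Laurent polynomial $P$ is positive on $(0,\infty)$, then $(1+T)^nP$ has non-negative coefficients for all large $n$.

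\begin{proposition}\label{propPolya}
Let $B$ be a matrix of Laurent polynomials with integer coefficients. Assume that there are no real $T>0$ and non-zero $\gamma\ge0$ such that $B(T)^\top\gamma\le0$. Then there is a vector $\xi$ such that all the coordinates of $\xi$ and of $B\xi$ are non-zero Laurent polynomials with non-negative integer coefficients.
\end{proposition}

\begin{proof}
Let $A$ be the matrix formed by the rows of $B$ and of the identity matrix. Call a vector function $\xi$ \emph{good} at $T$ if all the coordinates of $A(T)\xi(T)$ are positive. The second case of Gordan's alternative for $A$ amounts to a non-zero $\gamma\ge0$ with $B^\top\gamma\le0$.

Order the field $\mathbb{Q}(T)$ of rational functions by their sign for large $T$. The second case is impossible over this field, as we see by evaluating at a large $T$. After multiplying by the square of a common denominator, we get a vector $\xi^\infty$ of polynomials with rational coefficients which is good for all large $T$. The order given by the sign for small $T>0$ yields a similar vector $\xi^0$. Fix an integer $R>1$ such that $\xi^\infty$ is good on $[R,\infty)$ and $\xi^0$ is good on $(0,1/R]$.

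For each $T>0$, the real vectors which are good at $T$ form a non-empty convex set, and each of them is good near $T$. A partition of unity and the Weierstrass theorem give a vector $\xi^1$ of polynomials with rational coefficients which is good on $[1/(3R),3R]$. We claim that, for large $n$,
\[
\xi:=\xi^1+\Big(\frac{T}{2R}\Big)^n\xi^\infty+(2RT)^{-n}\xi^0
\]
is good on $(0,\infty)$. On $[1,R]$, the last two terms tend to zero uniformly. On $[R,3R]$, the second term is good and the third one tends to zero uniformly. On $[3R,\infty)$, there are $b>0$ and $j\in\mathbb{N}$ such that the coordinates of $A\xi^\infty$ are at least $bT^{-j}$, while those of $A\xi^1$ and $A\xi^0$ are at most $T^j/b$ in absolute value. For $n\ge2j$ we have there $(T/(2R))^n\ge(3/2)^{n-2j}(T/(2R))^{2j}$, so the second term dominates when $n$ is large. The interval $(0,1]$ is treated in the same way, with $1/T$ in place of $T$.

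It remains to multiply $\xi$ by a high power of $1+T$, using P\'olya's theorem for each coordinate of $A\xi$, and to clear the denominators of the coefficients.
\end{proof}

For a scheme with box hypotheses, each $\Gamma_m$ has only one element, which we denote by $a_m$. A model is \emph{solvable} if it has a solution for each choice of the values of the parameters.

\begin{theorem}\label{thmHasse}
For a scheme whose hypotheses are all box hypotheses, the following statements are equivalent:
\begin{itemize}
\item[$(i)$] there is a finite $\hat\kappa$ such that $\dist_w(x,S)\le\hat\kappa\|t(\omega)\|$ for each state $\omega=(x,z)$ of each complete model in which all $X_v$ are permutable;
\item[$(ii)$] each complete model in which all $X_v$ are abelian groups with translation-invariant metrics is solvable;
\item[$(iii)$] for each $q\in[1,\infty]$, each linear model over $\K_q$ is solvable;
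\item[$(iv)$] for each $q\in[1,\infty]$, the only $c\in\R_+^K$ satisfying
\begin{equation}\label{eqQ}
\|\tau_mc\|_q\le\|a_mc\|_q\quad\text{for each }m\in M
\end{equation}
is $c=0$.
\end{itemize}
\end{theorem}

\begin{proof}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate. To prove (iii)$\Rightarrow$(iv), let $c$ satisfy \eqref{eqQ} and let $c_{e_0,v_0}>0$. The inequalities for the shifts and Proposition~\ref{propLinear}(ii) give $\lambda_k\in\K_q$, $k\in K$, such that $|\lambda_k|_q=c_k$ and $\sum_e\lambda_{e,v}=0$ for each unknown $v$. Put $\beta_{e_0}:=1$ and $\beta_e:=0$ for $e\ne e_0$. The sets \eqref{eqLinear} are non-empty, and they form a model by Proposition~\ref{propLinear}(i). If all the parameters vanish, then the sum of the equations reads $0=1$. So this model is not solvable.

We prove (iv)$\Rightarrow$(i) in four steps.

\smallskip
\emph{Step 1: room in the inequalities.} There is an integer $\nu\ge1$ such that, with $\rho:=2^{1/\nu}$, no $q\in[\nu/(\nu+1),\infty)$ and no non-zero $c\ge0$ satisfy
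\begin{equation}\label{eqRoom}
\|\tau_mc\|_q\le\rho^3\|a_mc\|_q\quad\text{for each }m\in M .
\end{equation}
Otherwise we get $q_\nu$ and $c^\nu$, with $\|c^\nu\|=1$, for each $\nu$. Along a subsequence, they converge to some $q\in[1,\infty]$ and $c\ne0$. The function $(q,a)\mapsto\|a\|_q$ is continuous on $[1/2,\infty]\times\R^K$. So the limits satisfy \eqref{eqQ}, contrary to (iv).

\smallskip
\emph{Step 2: polynomials.} For $m\in M$ and $k\in K$, we round $\tau_{m,k}$ down and $a_{m,k}$ up. Let $f_{m,k}:=0$ if $\tau_{m,k}=0$, and let $g_{m,k}:=0$ if $a_{m,k}=0$. Otherwise, let $f_{m,k}$ and $g_{m,k}$ be the integer powers of $T$ determined, respectively, by
\begin{equation}\label{eqRound}
f_{m,k}(\rho)\le\tau_{m,k}<\rho f_{m,k}(\rho),\qquad \rho\,a_{m,k}<g_{m,k}(\rho)\le\rho^2a_{m,k}.
\end{equation}
Enlarge $M$ to a set $M'$ by adding, for each $k\in K$, one new index $m$, called a \emph{merger}. For this $m$, put $f_{m,k}:=2$, $g_{m,k}:=T^{\nu+1}$, and $f_{m,k'}:=g_{m,k'}:=0$ for $k'\ne k$. Mergers will account for the triangle inequality.

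Let $B$ be the matrix with the entries $B_{k,m}:=f_{m,k}-g_{m,k}$, where $k\in K$ and $m\in M'$. Suppose that $B(T)^\top\gamma\le0$ for some $T>0$ and some non-zero $\gamma\ge0$. The mergers give $T^{\nu+1}\ge2$, so $T=\rho^q$ with $q\ge\nu/(\nu+1)$. Put $c_k:=\gamma_k^{1/q}$. For each $m\in M$, we get
\[
\sum_k\big(f_{m,k}(\rho)\,c_k\big)^q\le\sum_k\big(g_{m,k}(\rho)\,c_k\big)^q .
\]
By \eqref{eqRound}, this implies \eqref{eqRoom}, which is impossible. So Proposition~\ref{propPolya} provides a vector $(\xi_m)_{m\in M'}$. Put
\[
P_k:=\sum_{m\in M'}\xi_mf_{m,k},\qquad Q_k:=\sum_{m\in M'}\xi_mg_{m,k}.
\]
Then $P_k$, $Q_k$, and $P_k-Q_k$ have non-negative integer coefficients, and $P_k\ne0$.

\smallskip
\emph{Step 3: one round of moves.} Fix a complete model with permutable spaces. Consider $s>0$ and a Laurent polynomial $P=\sum_np_nT^n$ with non-negative integer coefficients. In any of the spaces $X_v$, let $D(P,s)$ be the composition of the relations $D_{s\rho^n}$, the $n$-th one taken $p_n$ times; $D(0,s)$ is the diagonal. The order of the factors does not matter. We have $D(P+P',s)=D(P,s)\circ D(P',s)$, and $D(P,s)$ grows with $s$ and with the coefficients of $P$. Say that a state has \emph{level} $s$ if
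\[
(z_k,x_v)\in D(P_k,s)\quad\text{for each }k=(e,v)\in K .
\]
We show that a state of level $s$ can be changed into a state of level $s/\rho$.

List the pairs $(m,n)\in M'\times\mathbb{Z}$, each as many times as is the coefficient of $T^n$ in $\xi_m$. Then $D(P_k,s)$ is the composition of the factors $D(T^nf_{m,k},s)$ over this finite list. We go through the list once. At the entry $(m,n)$, we replace the factor
\[
D(T^nf_{m,k},s)\quad\text{by}\quad D(T^ng_{m,k},s/\rho),
\]
for all $k$ at once, and change the state so that the pair of the ends of each $k$ stays in the corresponding composition.

If $m$ is a merger, then no change of the state is needed, because
\[
D(2T^n,s)\subset D_{2s\rho^n}=D(T^{n+\nu+1},s/\rho).
\]
If $m\in M$, then we apply the move $m$ at the scale $s\rho^n$, as follows. Let $k\in\supp\tau_m$. By permutability, there is a chain of points joining the ends of $k$ whose steps correspond to the current factors, and whose first step from the movable end corresponds to $D(T^nf_{m,k},s)$. Send this end to the next point of the chain. By \eqref{eqRound}, the distance is less than $s\rho^n\tau_{m,k}$, so $(*)$ allows this. The factor disappears, as required, since $g_{m,k}=0$. Now let $k\notin\supp\tau_m$, so that $f_{m,k}=0$. At most one end of $k$ is displaced, and by at most $s\rho^na_{m,k}$. This number is zero if $g_{m,k}=0$, and it is less than $(s/\rho)\rho^ng_{m,k}(\rho)$ otherwise. So it suffices to add the factor $D(T^ng_{m,k},s/\rho)$.

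At the end of the list, the pair of the ends of each $k$ lies in $D(Q_k,s/\rho)\subset D(P_k,s/\rho)$. So the new state has level $s/\rho$. The scales of the moves sum up to $bs$, where $b:=\sum_{m\in M}\xi_m(\rho)$.

\smallskip
\emph{Step 4: the criterion.} Let $\psi(\omega)$ be the infimum of the levels of $\omega$. By the triangle inequality, and since no $P_k$ vanishes, there is an $L_0\ge1$, depending on the scheme only, such that
\[
\|t(\omega)\|/L_0\le\psi(\omega)\le L_0\|t(\omega)\| .
\]
If $t(\omega)\ne0$, then apply Step~3 with $s:=\sqrt\rho\,\psi(\omega)$. We get a state $\hat\omega$ such that
\[
\psi(\hat\omega)\le\psi(\omega)/\sqrt\rho\quad\text{and}\quad d_w(x,\hat x)\le b\sqrt\rho\,\psi(\omega)\max_{m\in M}\pi_m .
\]
Choose $\Lambda$ with $\Lambda(1-1/\sqrt\rho)\ge1+b\sqrt\rho\max_m\pi_m$. Proposition~\ref{propCriterion} applies to the set of all states, with $\varphi:=\Lambda\psi$, $\eta:=1/L_0$, and $L:=b\sqrt\rho\,L_0$. So (i) holds with $\hat\kappa:=\Lambda L_0$.
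\end{proof}

The following consequence passes the threshold of Milyutin's theorem without any convexity or length structure.

\begin{corollary}\label{corBeyond}
Let $X$ and $Y$ be abelian groups with complete translation-invariant metrics, and let $\kappa$, $\ell>0$. Consider mappings $F:X\tto Y$ and $G:X\times X\tto Y$ with non-empty closed graphs. Assume that $F$ is regular with the constant $\kappa$, and that $G$ is Lipschitz with the constant $\ell$ with respect to each of the metrics
\[
\max\big\{d(x_1,x_1'),\tfrac12d(x_2,x_2')\big\}\quad\text{and}\quad\max\big\{\tfrac12d(x_1,x_1'),d(x_2,x_2')\big\}.
\]
If $\kappa\ell<3/2$, then $x\longmapsto F(x)+G(x,x)$ is regular with a constant depending on $\kappa$ and $\ell$ only. This fails for $\kappa\ell=3/2$.
\end{corollary}

\begin{proof}
Take $x$, $u$, $y$, and $R_1$ as in Example~\ref{exSum}, and two more unknowns $x_1$, $x_2$ of weight $0$. The relation $u\in G(x_1,x_2)$, in the variables $(x_1,x_2,u)$, satisfies $(1,2,0)\to(0,0,\ell)$ and $(2,1,0)\to(0,0,\ell)$. The relation $x=x_1=x_2$ satisfies $(1,0,0)\to(0,1,1)$.

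Let $c$ satisfy \eqref{eqQ}. Each unknown occurs in exactly two relations, so the shifts make its two coordinates equal. Denote the values by $c_x$, $c_u$, $c_1$, $c_2$, and $c_y$. Then $c_y\le\kappa c_x$, and Minkowski's inequality gives
\begin{align*}
3\|(c_1,c_2)\|_q&\le\|(c_1,2c_2)\|_q+\|(2c_1,c_2)\|_q\\
&\le2\ell c_u\le2\kappa\ell c_x\le2\kappa\ell\|(c_1,c_2)\|_q .
\end{align*}
Hence $c=0$, and Theorem~\ref{thmHasse} applies. If $\kappa\ell=3/2$, then take $X:=Y:=\R$, $F(x):=x/\kappa$, and $G(x_1,x_2):=-\ell(x_1+x_2)/3$; the sum vanishes identically.
\end{proof}

The assumptions on $G$ do not give $x\longmapsto G(x,x)$ any Lipschitz constant smaller than $\ell$. To see this, take the two-element group $X=\{0,1\}$ with the discrete metric, $Y:=\R$, and $G(x_1,x_2):=\frac{\ell}{2}\,(d(x_1,0)+d(x_2,0))$. So Milyutin's theorem, applied to this perturbation, covers the range $\kappa\ell<1$ only. Finally, we show that each $q$ is needed in Theorem~\ref{thmHasse}.

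\begin{example}\label{exPlaces}\rm
Fix $q_0\in[1,\infty]$ and put $\alpha:=2^{1/q_0}$. Consider one relation $R$ in three variables, all of them parameters, with the hypotheses
\begin{gather*}
(1,0,0)\to(0,1,0),\qquad(0,\alpha,0)\to(0,0,1),\qquad(0,0,1)\to(\alpha,0,0),\\
(1,1,0)\to(0,0,1),\qquad(0,0,1)\to(1,1,0).
\end{gather*}
A model is solvable exactly when $R=X_1\times X_2\times X_3$. In \eqref{eqQ}, the first three hypotheses say that $c$ is a multiple of $(1,1,\alpha)$. The last two then say that $2^{1/q}c_1=\alpha c_1$. So (iv) fails for $q=q_0$ and for no other $q$.

If $q_0>1$, then $C=\{0\}$. By Theorem~\ref{thmLength}, a non-empty closed relation with these five properties in a product of three length spaces is the whole product. On the other hand, the equation $x_1+x_2+2x_3=0$ over $\K_{q_0}$ has all five properties. For $1<q_0<\infty$, we have thus a rule which holds in all Banach spaces and fails in the plane with the metric $|x-u|^{1/q_0}$. In particular, Theorem~\ref{thmTransfer} is false without the restriction to simple hypotheses.

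For $q\ne q_0$, every linear model over $\K_q$ is solvable. Indeed, the description of the sums of balls in the proof of Proposition~\ref{propLinear}(i) shows that the absolute values of its coefficients must satisfy \eqref{eqQ}, so they vanish.
\end{example}

\section{Concluding remarks}\label{scCR}

We close with the limits of the above results and with questions that we have not been able to answer.

\paragraph*{\bf 1.} Optimality always refers to all the models of a scheme, in which each relation is known only through its hypotheses. Further information, such as convexity, uniqueness of solutions, algebraic identities, or the repeated occurrence of one mapping, may allow better conclusions. Non-linear rates, and assumptions of subregularity or semiregularity, are not covered by Definition~\ref{defScheme}.

\paragraph*{\bf 2.} The merit functions in the proofs of Theorem~\ref{thmLength} and Theorem~\ref{thmHasse} are bounded by a multiple of $\|t(\omega)\|$. So the proof of Corollary~\ref{corLocal} localizes the upper estimates in these theorems as well.

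\paragraph*{\bf 3.} The constant in Theorem~\ref{thmHasse} depends on the polynomials supplied by Proposition~\ref{propPolya}, and we make no claim about its size. We do not know the best constant even in Corollary~\ref{corBeyond}. Nor do we know whether the fields $\K_q$ remain a sufficient family of tests when the sets $\Gamma$ have more than one element.

\paragraph*{\bf 4.} Permutability enters only through the reordering of chains in Step~3. It is not needed for simple hypotheses, by Theorem~\ref{thmTransfer}. We leave open whether condition (iv) implies solvability in all complete metric spaces, or whether the order of the steps creates obstructions that no valued field detects.

\end{document}
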